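\documentclass{ifacconf}
\usepackage{amsmath,amssymb,natbib}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{A short stability proof for moving horizon estimation with time-varying parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the error bound of Schiller and M\"uller (2024) for moving horizon estimation of states and intermittently observable, time-varying parameters. The setting is theirs: the states admit an exponential i-IOSS Lyapunov function, the parameter dynamics satisfy an incremental bounded-energy bounded-state inequality (also along the estimator's disturbance-free predictions, as their proof tacitly requires), and the horizon is sufficiently long. The proof rests on a weighted maximum of the estimation error and the error of the parameter prior. Up to a disturbance term, this maximum contracts over every observable window and does not grow over any other full window, so the bound follows by iterating one scalar inequality. The estimator, the horizon condition, and the decay rate are unchanged, and the disturbance gain is smaller.
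\end{abstract}

\begin{keyword}
Moving horizon estimation, parameter estimation, Lyapunov methods.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Measured data often determine the state of a system reliably while revealing its parameters only from time to time. A joint estimator must then improve when the data are informative and avoid drifting when they are not. This paper simplifies the proof that a certain moving horizon estimation (MHE) scheme does both.

For a known model, robust stability of MHE follows from incremental input/output-to-state stability (i-IOSS) and a suitable design, see \cite{Allan2021,Knuefer2023,Schiller2023a}. For unknown constant parameters, poor excitation has been handled by regularization \citep{Sui2011}, in particular toward a fixed initial guess \citep{Muntwiler2023}. \cite{Schiller2023b} instead refresh the parameter prior only after informative windows. \cite{Schiller2024} extended this design to time-varying parameters and proved an error bound that holds at all times and gains a contraction factor with each observable window.

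The last two works are the closest to ours, and we know of no other proof of this bound. Both use weighted \emph{sums} of the state and parameter errors as Lyapunov functions. Their estimates allow such a sum to grow over an unobservable window. They therefore run an inner recursion over each maximal stretch of unobservable windows, sum a geometric series, and attach the next observable window. This involves converting between two weights and between the parameter estimate and its prior. An outer recursion over the stretches completes the argument.

In this paper, we use a weighted \emph{maximum}, which can be estimated one window at a time. The inner recursion, its geometric series, and the conversions all disappear. Under the assumptions and the horizon condition of \cite{Schiller2024}, including one assumption that is implicit there (Assumption~\ref{ass:pred}), we recover their main theorem with its explicit constants.

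Max-type Lyapunov functions are classical in small-gain theory \citep{Jiang1996} and for monotone systems \citep{Dirr2015}. \cite{Schiller2026} recently used one for MHE coupled with predictive control, without unknown parameters and under strict small-gain conditions. Our observation is that the construction also suits the present switched problem, in which one of the two modes does not contract. The underlying estimate for a single window (Lemma~\ref{lem:window}) uses no new idea: it condenses the two appendices of \cite{Schiller2024}, which follow the optimality argument in \cite{Schiller2023a}. We prove it in full, and no external result is invoked.

\textit{Notation} \ \
The integers in $[p,q]$ form the set $\mathbb{I}_{[p,q]}$, and those not less than $p$ form $\mathbb{I}_{\geq p}$. For $A\succeq0$, let $\|x\|_A=\sqrt{x^\top Ax}$. For $A,B\succ0$, the largest generalized eigenvalue $\overline{\lambda}(A,B)$ is the least $\lambda$ with $A\preceq\lambda B$. Empty sums are zero.

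\section{Problem setup}

Throughout, we work in the setting of \cite{Schiller2024}. The system is
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=f(x_t,z_t,u_t,w_t),\\
z_{t+1}&=g(z_t,u_t,w_t),\label{eq:sys_z}\\
y_t&=h(x_t,z_t,u_t,w_t),
\end{align}
\end{subequations}
where $f,g,h$ are continuous and the real vectors $x,z,u,w,y$ are the state, parameter, known input, unknown disturbance, and output. Given closed sets $\mathbb{X},\mathbb{Z},\mathbb{U},\mathbb{W},\mathbb{Y}$, let $\mathbb{D}$ consist of the points of $\mathbb{X}\times\mathbb{Z}\times\mathbb{U}\times\mathbb{W}$ at which $f,g,h$ take values in $\mathbb{X},\mathbb{Z},\mathbb{Y}$, respectively. A trajectory of~\eqref{eq:sys} is \emph{admissible} if $(x_t,z_t,u_t,w_t)\in\mathbb{D}$ at each of its steps. The true trajectory is assumed to be admissible.

The parameter dynamics have the following incremental bounded-energy bounded-state property.

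\begin{assum}\label{ass:V}
For some continuous $V:\mathbb{Z}\times\mathbb{Z}\to\mathbb{R}_{\geq0}$ and some $\underline{V},\overline{V}\succ0$, $Q_\mathrm{v}\succeq0$,
\begin{align}
&\|z-\tilde z\|_{\underline{V}}\leq V(z,\tilde z)\leq\|z-\tilde z\|_{\overline{V}},\label{eq:V_bounds}\\
&V(g(z,u,w),g(\tilde z,u,\tilde w))\leq V(z,\tilde z)+\|w-\tilde w\|_{Q_\mathrm{v}},\label{eq:V_step}
\end{align}
where~\eqref{eq:V_bounds} holds on the domain of $V$ and~\eqref{eq:V_step} holds whenever $(x,z,u,w),(\tilde x,\tilde z,u,\tilde w)\in\mathbb{D}$.
\end{assum}

\section{Detectability and observability concepts}

The states are required to be detectable when the parameter is viewed as an input.

\begin{assum}[Exponential i-IOSS]\label{ass:W}
For some continuous $W:\mathbb{X}\times\mathbb{X}\to\mathbb{R}_{\geq0}$, some $\underline{W},\overline{W},S_\mathrm{w},Q_\mathrm{w},R_\mathrm{w}\succ0$, and some $\eta_\mathrm{w}\in(0,1)$,
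\begin{align}
&\|x-\tilde x\|^2_{\underline{W}}\leq W(x,\tilde x)\leq\|x-\tilde x\|^2_{\overline{W}},\label{eq:W_bounds}\\
&W(x^+,\tilde x^+)\leq\eta_\mathrm{w}W(x,\tilde x)+\|z-\tilde z\|^2_{S_\mathrm{w}}\nonumber\\
&\hspace{13ex}+\|w-\tilde w\|^2_{Q_\mathrm{w}}+\|y-\tilde y\|^2_{R_\mathrm{w}}.\label{eq:W_step}
\end{align}
Here,~\eqref{eq:W_bounds} holds on the domain of $W$, and~\eqref{eq:W_step} holds whenever $(x,z,u,w),(\tilde x,\tilde z,u,\tilde w)\in\mathbb{D}$, with $x^+,\tilde x^+$ and $y,\tilde y$ the corresponding values of $f$ and $h$.
\end{assum}

We omit $\eta_\mathrm{w}=0$ because the original horizon condition, recalled in~\eqref{eq:contraction}, involves $1/\eta_\mathrm{w}$.

No observability of the parameter is assumed. To say when it is present, fix $S_\mathrm{o},P_\mathrm{o},Q_\mathrm{o},R_\mathrm{o}\succ0$ and $\eta_\mathrm{o}\in[0,1)$.

\begin{defn}[Observable pairs]
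Two admissible trajectories of length $T$ with the same input form an \emph{observable pair} if
\begin{align}
\|z_0-\tilde z_0\|^2_{S_\mathrm{o}}&\leq\eta_\mathrm{o}^T\|x_0-\tilde x_0\|^2_{P_\mathrm{o}}\nonumber\\
&\ +\sum_{j=0}^{T-1}\big(\|w_j-\tilde w_j\|^2_{Q_\mathrm{o}}+\|y_j-\tilde y_j\|^2_{R_\mathrm{o}}\big).\label{eq:obs}
\end{align}
\end{defn}

\section{Moving horizon estimation}

We recall the estimator in Section~\ref{sec:design} and prove its error bound in Section~\ref{sec:analysis}.

\subsection{Design}\label{sec:design}

Let $\tilde\eta=\max\{\eta_\mathrm{w},\eta_\mathrm{o}\}$. Choose $\eta\in(\tilde\eta,1)$, a horizon $N\in\mathbb{I}_{\geq1}$, and initial guesses $\hat x_0\in\mathbb{X}$ and $\bar z_0=\hat z_0\in\mathbb{Z}$. Put
\begin{align*}
Q&=Q_\mathrm{w}+Q_\mathrm{v}+Q_\mathrm{o},& R&=R_\mathrm{w}+R_\mathrm{o},\\
\gamma(n)&=\eta_\mathrm{w}^n+\lambda_P\eta_\mathrm{o}^n,& \lambda_P&=\overline{\lambda}(P_\mathrm{o},\overline{W}).
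\end{align*}
At time $t$, the window has length $n=\min\{t,N\}$ and starts at $s=t-n$. The letters $n$ and $s$ keep this meaning below. The estimator minimizes
\begin{align}
J_t={}&2\gamma(n)\|\hat x_{s|t}-\hat x_s\|^2_{\overline{W}}+2\eta^n\|\hat z_{s|t}-\bar z_s\|^2_{\overline{V}}\nonumber\\
&+\sum_{j=s}^{t-1}\big(2\|\hat w_{j|t}\|^2_Q+\|\hat y_{j|t}-y_j\|^2_R\big)\label{eq:cost}
\end{align}
over all admissible trajectories $(\hat x_{\cdot|t},\hat z_{\cdot|t},\hat w_{\cdot|t},\hat y_{\cdot|t})$ driven by $u_s,\dots,u_{t-1}$. The feasible set is closed and nonempty, and $J_t$ is continuous and coercive in the free variables $(\hat x_{s|t},\hat z_{s|t},\hat w_{\cdot|t})$, so a minimizer exists. We pick any minimizer, mark it with an asterisk, and set $\hat x_t=\hat x^*_{t|t}$ and $\hat z_t=\hat z^*_{t|t}$.

Call $t$ an \emph{update time} if $t\geq N$ and the optimal and true trajectories on the window form an observable pair. The parameter prior is
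\begin{equation}\label{eq:prior}
\bar z_t=\begin{cases}\hat z_t,&\text{if $t$ is an update time},\\ g^{(n)}(\bar z_s),&\text{otherwise},\end{cases}
\end{equation}
where $g^{(n)}(\bar z_s)$ is the prediction obtained by running~\eqref{eq:sys_z} over the window from $\bar z_s$ with $w\equiv0$.

\begin{assum}\label{ass:pred}
The predictions in~\eqref{eq:prior} stay in $\mathbb{Z}$, and~\eqref{eq:V_step} applies to each of their steps when paired with the corresponding step of the true parameter.
\end{assum}

\begin{rem}
\cite{Schiller2024} do not list Assumption~\ref{ass:pred} separately, but they use it each time they apply~\eqref{eq:V_step} to the prior. It is automatic if the constraint sets are the whole spaces, or if $g=z+B_\mathrm{z}w$ with $V=\|z-\tilde z\|_I$ and $Q_\mathrm{v}=B_\mathrm{z}^\top B_\mathrm{z}$. Section~\ref{sec:example} shows that their theorem must be read with this understanding, since it is false otherwise.
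\end{rem}

\subsection{Stability analysis}\label{sec:analysis}

We first recall the horizon condition. Abbreviate
\begin{align*}
\lambda_W&=\overline{\lambda}(\overline{W},\underline{W}),&\lambda_V&=\overline{\lambda}(\overline{V},\underline{V}),\\
\lambda_S&=\overline{\lambda}(S_\mathrm{w},\underline{V}),&\lambda_\mathrm{o}&=\max\{1,\overline{\lambda}(\overline{V},S_\mathrm{o})\},
\end{align*}
and let
\begin{align*}
c_1(r)&=\max\{r,\lambda_S/\eta_\mathrm{w}\}(N+1)\textstyle\sum_{i=0}^N\eta^i,\quad a=c_1(1),\\
\rho&=2a\eta^{-N}(\eta_\mathrm{w}^N+\gamma(N))\lambda_W,\\
\kappa&=4a\lambda_V/(1-\rho),\qquad c=2\kappa+2,\\
\mu&=c_1(c)\lambda_\mathrm{o}\max\{4\lambda_W\gamma(N),\,2\lambda_V\eta^N\}.
\end{align*}
The constants $\rho,c,\mu$ are exactly those of \cite{Schiller2024}, and so is the condition
\begin{equation}\label{eq:contraction}
\max\{\mu,\rho\}<1.
\end{equation}
It holds for all large $N$, because $\rho=O(N(\tilde\eta/\eta)^N)$ and $\mu=O(N^2\eta^N)$. The error bound will involve
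\begin{equation*}
C_1=\frac{2a(2+\lambda_P)}{\eta^N},\quad C_2=\frac{4a+2c}{\eta^N},\quad G=\frac{4a}{\eta^N}.
\end{equation*}

We measure the estimation error, the error of the prior, and the disturbance in the current window by
\begin{gather*}
\Gamma_t=W(\hat x_t,x_t)+V(\hat z_t,z_t)^2,\\
v_t=V(\bar z_t,z_t),\qquad d_t=\textstyle\sum_{j=s}^{t-1}\|w_j\|_Q.
\end{gather*}
Our Lyapunov function is
\begin{equation}\label{eq:L}
L_t=\max\{\sqrt{\Gamma_t},\ \sqrt{\kappa}\,v_t\}.
\end{equation}
To motivate it, take a full window with no update and no disturbance. The estimates below then read
\begin{equation*}
\Gamma_t\leq\rho\Gamma_s+(1-\rho)\kappa v_s^2,\qquad v_t\leq v_s.
\end{equation*}
The prior error feeds into $\Gamma$ without decreasing itself, so these inequalities allow every positively weighted sum of $\Gamma$ and $v^2$ to grow (take $\Gamma_s=0$). But the first right-hand side is an average of $\Gamma_s$ and $\kappa v_s^2$, so their maximum cannot grow.

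The first lemma concerns a single window and is proved in Appendix~\ref{sec:app}. The errors of the two priors in~\eqref{eq:cost} are denoted by
\begin{equation*}
\xi=\|\hat x_s-x_s\|_{\overline{W}},\qquad\zeta=\|\bar z_s-z_s\|_{\overline{V}}.
\end{equation*}

\begin{lem}\label{lem:window}
Under Assumptions~\ref{ass:V} and~\ref{ass:W}, for each $t\in\mathbb{I}_{\geq0}$ there is a number $H\geq0$ such that
\begin{align}
&\Gamma_t\leq aH,\qquad V(\hat z_t,z_t)^2\leq(N+1)H,\label{eq:H_out}\\
&H\leq2\eta^{-N}(\eta_\mathrm{w}^n+\gamma(n))\xi^2+4\zeta^2+4\eta^{-N}d_t^2,\label{eq:H_any}
\end{align}
and, if $t$ is an update time,
\begin{equation}\label{eq:H_obs}
H\leq4\lambda_\mathrm{o}\big(\gamma(N)\xi^2+\eta^N\zeta^2+d_t^2\big).
\end{equation}
\end{lem}

The second lemma turns this into a scalar recursion.

\begin{lem}\label{lem:step}
Under Assumptions~\ref{ass:V}, \ref{ass:W}, \ref{ass:pred} and condition~\eqref{eq:contraction}, every $t\geq N$ satisfies
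\begin{equation}\label{eq:step}
L_t\leq\sqrt{G}\,d_t+\begin{cases}\sqrt{\mu}\,L_{t-N},&\text{if $t$ is an update time},\\ L_{t-N},&\text{otherwise},\end{cases}
\end{equation}
and every $t<N$ satisfies
\begin{equation}\label{eq:start}
L_t\leq\sqrt{C_1\tilde\eta^t}\|\hat x_0-x_0\|_{\overline{W}}+\sqrt{\kappa}\|\hat z_0-z_0\|_{\overline{V}}+\sqrt{G}\,d_t.
\end{equation}
\end{lem}

\begin{pf}
By~\eqref{eq:V_bounds}, $\lambda_V\geq1$, except possibly in the trivial case where $\mathbb{Z}$ is a single point (Remark~\ref{rem:point}). Put $b=4\kappa(N+1)\lambda_\mathrm{o}$. Since $c_1(c)\geq2\kappa(N+1)$, the definition of $\mu$ gives
\begin{equation}\label{eq:b}
b\lambda_W\gamma(N)\leq\mu/2,\qquad b\lambda_V\eta^N\leq\mu<1.
\end{equation}
In particular, $4\leq4a\leq\kappa\leq b\leq\eta^{-N}\leq G$. Moreover, \eqref{eq:V_bounds}, \eqref{eq:W_bounds}, and~\eqref{eq:L} give
\begin{equation}\label{eq:priors}
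\xi^2\leq\lambda_WL_s^2,\qquad\zeta^2\leq\lambda_VL_s^2/\kappa.
\end{equation}

At an update time, $v_t=V(\hat z_t,z_t)$. Using~\eqref{eq:H_out}, \eqref{eq:H_obs}, and then \eqref{eq:b}--\eqref{eq:priors}, we get
\begin{align*}
L_t^2&\leq\kappa(N+1)H\leq b\big(\gamma(N)\xi^2+\eta^N\zeta^2+d_t^2\big)\\
&\leq\mu\big(\tfrac12+\tfrac1\kappa\big)L_s^2+Gd_t^2\leq\mu L_s^2+Gd_t^2,
\end{align*}
which implies the first case of~\eqref{eq:step}.

At any other time, $v_t\leq v_s+d_t$ by~\eqref{eq:V_step} and Assumption~\ref{ass:pred}. Also, \eqref{eq:H_out} and~\eqref{eq:H_any} give $\Gamma_t\leq A+Gd_t^2$ with
\begin{equation*}
A=2a\eta^{-N}(\eta_\mathrm{w}^n+\gamma(n))\xi^2+4a\zeta^2.
\end{equation*}
As $\kappa\leq G$, it follows that
\begin{equation*}
L_t\leq\max\{\sqrt{A},\sqrt{\kappa}\,v_s\}+\sqrt{G}\,d_t.
\end{equation*}
If $t\geq N$, then~\eqref{eq:priors} yields $A\leq(\rho+4a\lambda_V/\kappa)L_s^2=L_s^2$, which proves the second case of~\eqref{eq:step}. If $t<N$, then $s=0$, $A\leq C_1\tilde\eta^t\xi^2+\kappa\zeta^2$, and $v_0\leq\zeta$, which proves~\eqref{eq:start}. \qed
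\end{pf}

For a given $t$, let $l=t-N\lfloor t/N\rfloor$. Let $t_1>\dots>t_k$ be the update times among $l+N,l+2N,\dots,t$, and put $t_{k+1}=l$. Thus $t_1=l$ if $k=0$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:V}, \ref{ass:W}, and~\ref{ass:pred} hold, and let $\eta$ and $N$ satisfy~\eqref{eq:contraction}. Take $C_0=\sqrt2/2$ and any $Q_3\succeq GQ$. Then, for every admissible true trajectory, all $\hat x_0\in\mathbb{X}$, $\hat z_0\in\mathbb{Z}$, and all $t\in\mathbb{I}_{\geq0}$, the estimator~\eqref{eq:cost}--\eqref{eq:prior} obeys
\begin{align}
&C_0\|\hat x_t-x_t\|_{\underline{W}}+C_0\|\hat z_t-z_t\|_{\underline{V}}\nonumber\\
&\leq\sqrt{\mu}^{\,k}\Big(\sqrt{C_1\tilde\eta^l}\|\hat x_0-x_0\|_{\overline{W}}+\sqrt{C_2\eta^l}\|\hat z_0-z_0\|_{\overline{V}}\Big)\nonumber\\
&\quad+\sum_{r=t_1}^{t-1}\|w_r\|_{Q_3}+\sum_{m=1}^k\sqrt{\mu}^{\,m-1}\sum_{r=t_{m+1}}^{t_m-1}\|w_r\|_{Q_3}\nonumber\\
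&\quad+\sqrt{\mu}^{\,k}\sum_{r=0}^{l-1}\|w_r\|_{Q_3}.\label{eq:main}
\end{align}
\end{thm}

Two comments precede the proof.

\begin{itemize}
\item The main theorem of \cite{Schiller2024} is~\eqref{eq:main} with the same $\mu,C_0,C_1,C_2$ and with $Q_3=\max\{c_{\mathrm{Q},1},c_{\mathrm{Q},2},G+2c\}Q$, where $c_{\mathrm{Q},1},c_{\mathrm{Q},2}$ come from their inner recursion. This matrix exceeds $GQ$ whatever the values of these two constants, so their statement is a special case. (The undefined symbol $\overline{U}$ in their $C_1$ stands for $\overline{W}$.)
\item The argument never uses that~\eqref{eq:obs} fails between updates. The bound therefore also holds for a monitor that misses some observable windows, provided that $t_1,\dots,t_k$ list only the updates actually made.
\end{itemize}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
By~\eqref{eq:V_bounds}, \eqref{eq:W_bounds}, and the Cauchy--Schwarz inequality, the left-hand side of~\eqref{eq:main} is at most $\sqrt{\Gamma_t}\leq L_t$. Iterating~\eqref{eq:step} over $\tau=l+N,l+2N,\dots,t$ gives
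\begin{equation*}
L_t\leq\sqrt{\mu}^{\,k}L_l+\sum_\tau\sqrt{\mu}^{\,k(\tau)}\sum_{r=\tau-N}^{\tau-1}\|w_r\|_{Q_3},
\end{equation*}
where $k(\tau)$ counts those of $t_1,\dots,t_k$ that exceed $\tau$. The windows in this sum partition $\mathbb{I}_{[l,t-1]}$. Those inside $\mathbb{I}_{[t_1,t-1]}$ have $k(\tau)=0$, and those inside $\mathbb{I}_{[t_{m+1},t_m-1]}$ have $k(\tau)\geq m-1$. Since $\mu<1$, bounding $L_l$ by~\eqref{eq:start} and using $\kappa\leq C_2\eta^l$ yields~\eqref{eq:main}. \qed
\end{pf*}

\section{Example}\label{sec:example}

The following scalar system shows that Assumption~\ref{ass:pred} cannot be dropped. Let
\begin{equation*}
x^+=0,\qquad z^+=(2-w)z,\qquad y=0,
\end{equation*}
with $\mathbb{W}=\{1\}$ and all other sets equal to $\mathbb{R}$. Assumptions~\ref{ass:V} and~\ref{ass:W} hold with $V=|z-\tilde z|$, $W=|x-\tilde x|^2$, all weights equal to $1$, and $\eta_\mathrm{w}=1/2$. Take $\eta_\mathrm{o}=1/2$, $\eta=3/4$, and $N$ large enough for~\eqref{eq:contraction}. Start from $x_0=\hat x_0=z_0=0$ and $\hat z_0=1$.

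The output carries no information, so each optimal trajectory starts at the priors, and the right-hand side of~\eqref{eq:obs} is zero. By induction, there are no updates and $\bar z_t=2^t$. Hence $\hat z_t-z_t=2^{t-N}$ for $t\geq N$, whereas the right-hand side of~\eqref{eq:main} grows only linearly in $t$ for any fixed $Q_3$. The cause is that the predictions use $w=0$, about which Assumption~\ref{ass:V} says nothing here.

\appendix
\section{Proof of Lemma~\ref{lem:window}}\label{sec:app}

\begin{pf}
Write $\delta x_j=\hat x^*_{j|t}-x_j$, and define $\delta z_j,\delta w_j,\delta y_j$ likewise. Sums over $j$ run from $s$ to $t-1$. We take $H=H_\mathrm{x}+H_\mathrm{z}$, where
\begin{align*}
H_\mathrm{x}&=\eta_\mathrm{w}^n\|\delta x_s\|^2_{\overline{W}}+\textstyle\sum_j\big(\|\delta w_j\|^2_{Q_\mathrm{w}}+\|\delta y_j\|^2_{R_\mathrm{w}}\big),\\
H_\mathrm{z}&=\|\delta z_s\|^2_{\overline{V}}+\textstyle\sum_j\|\delta w_j\|^2_{Q_\mathrm{v}}.
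\end{align*}
The optimal and true trajectories are both admissible. For $i\in\mathbb{I}_{[s,t]}$, Assumption~\ref{ass:V} and the Cauchy--Schwarz inequality therefore give
\begin{equation*}
V(\hat z^*_{i|t},z_i)\leq\|\delta z_s\|_{\overline{V}}+\textstyle\sum_j\|\delta w_j\|_{Q_\mathrm{v}}\leq\sqrt{(N+1)H_\mathrm{z}}.
\end{equation*}
This proves the second part of~\eqref{eq:H_out} and shows that $\|\delta z_i\|^2_{S_\mathrm{w}}\leq\lambda_S(N+1)H_\mathrm{z}$. Iterating~\eqref{eq:W_step} gives the first part:
\begin{equation*}
\Gamma_t\leq H_\mathrm{x}+\Big(1+\lambda_S\sum_{i=0}^{n-1}\eta_\mathrm{w}^i\Big)(N+1)H_\mathrm{z}\leq aH,
\end{equation*}
because $\lambda_S\eta_\mathrm{w}^i\leq(\lambda_S/\eta_\mathrm{w})\eta^{i+1}$ and $a\geq1$.

To bound $H$, define for $0\leq\beta\leq\gamma(n)$
\begin{align*}
\Delta(\beta)={}&\beta\|\delta x_s\|^2_{\overline{W}}+\eta^n\|\delta z_s\|^2_{\overline{V}}\\
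&+\textstyle\sum_j\big(\|\delta w_j\|^2_Q+\|\delta y_j\|^2_R\big).
\end{align*}
Split $\delta x_s,\delta z_s,\delta w_j$ at $\hat x_s,\bar z_s,0$, respectively, and use $\|p+q\|^2\leq2\|p\|^2+2\|q\|^2$. The terms containing the minimizer add up to at most the optimal cost $J_t^*$. This is at most the cost of the true trajectory, so $J_t^*\leq2(\gamma(n)\xi^2+\eta^n\zeta^2+d_t^2)$. Thus
\begin{align}
\Delta(\beta)&\leq J_t^*+2\big(\beta\xi^2+\eta^n\zeta^2+d_t^2\big)\nonumber\\
&\leq2(\beta+\gamma(n))\xi^2+4\eta^n\zeta^2+4d_t^2.\label{eq:Delta}
\end{align}
Term by term, $H\leq\eta^{-n}\Delta(\eta_\mathrm{w}^n)$, which gives~\eqref{eq:H_any}. At an update time, \eqref{eq:obs} implies
\begin{align*}
\|\delta z_s\|^2_{\overline{V}}\leq\lambda_\mathrm{o}\Big(&\lambda_P\eta_\mathrm{o}^N\|\delta x_s\|^2_{\overline{W}}\\
&+\textstyle\sum_j\big(\|\delta w_j\|^2_{Q_\mathrm{o}}+\|\delta y_j\|^2_{R_\mathrm{o}}\big)\Big).
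\end{align*}
Inserting this into $H$ and using $\lambda_\mathrm{o}\geq1$ shows that $H\leq\lambda_\mathrm{o}\Delta(\gamma(N))$, which gives~\eqref{eq:H_obs}. \qed
\end{pf}

\begin{rem}\label{rem:point}
If $\mathbb{Z}$ is a single point, all parameter errors vanish, and \eqref{eq:W_step} gives $L_t^2=W(\hat x_t,x_t)\leq\Delta(\eta_\mathrm{w}^n)$. Lemma~\ref{lem:step} then follows directly from~\eqref{eq:Delta}, since $4\lambda_W\gamma(N)\leq\mu$, $2(2+\lambda_P)\leq C_1$, and $4\leq G$.
\end{rem}

\begin{thebibliography}{10}

\bibitem[{Allan and Rawlings(2021)}]{Allan2021}
Allan, D.A. and Rawlings, J.B. (2021).
\newblock Robust stability of full information estimation.
\newblock \emph{SIAM J. Control Optim.}, 59(5), 3472--3497.

\bibitem[{Dirr et~al.(2015)}]{Dirr2015}
Dirr, G., Ito, H., Rantzer, A., and R\"uffer, B.S. (2015).
\newblock Separable Lyapunov functions for monotone systems: Constructions and limitations.
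\newblock \emph{Discrete Contin. Dyn. Syst. Ser. B}, 20(8), 2497--2526.

\bibitem[{Jiang et~al.(1996)}]{Jiang1996}
Jiang, Z.P., Mareels, I.M.Y., and Wang, Y. (1996).
\newblock A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems.
\newblock \emph{Automatica}, 32(8), 1211--1215.

\bibitem[{Kn\"ufer and M\"uller(2023)}]{Knuefer2023}
Kn\"ufer, S. and M\"uller, M.A. (2023).
\newblock Nonlinear full information and moving horizon estimation: Robust global asymptotic stability.
\newblock \emph{Automatica}, 150, 110603.

\bibitem[{Muntwiler et~al.(2023)}]{Muntwiler2023}
Muntwiler, S., K\"ohler, J., and Zeilinger, M.N. (2023).
\newblock MHE under parametric uncertainty -- Robust state estimation without informative data.
\newblock \emph{arXiv:2312.14049}.

\bibitem[{Schiller et~al.(2026)}]{Schiller2026}
Schiller, J.D., Buscherm\"ohle, P., and M\"uller, M.A. (2026).
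\newblock A unified framework for the theoretical analysis of output-feedback MPC.
\newblock \emph{arXiv:2612.19720}.

\bibitem[{Schiller and M\"uller(2023)}]{Schiller2023b}
Schiller, J.D. and M\"uller, M.A. (2023).
\newblock Nonlinear moving horizon estimation for robust state and parameter estimation -- extended version.
\newblock \emph{arXiv:2312.13175}.

\bibitem[{Schiller and M\"uller(2024)}]{Schiller2024}
Schiller, J.D. and M\"uller, M.A. (2024).
\newblock Moving horizon estimation for nonlinear systems with time-varying parameters.
\newblock \emph{IFAC-PapersOnLine}, doi:10.1016/j.ifacol.2024.09.053. arXiv:2404.09566.

\bibitem[{Schiller et~al.(2023)}]{Schiller2023a}
Schiller, J.D., Muntwiler, S., K\"ohler, J., Zeilinger, M.N., and M\"uller, M.A. (2023).
\newblock A Lyapunov function for robust stability of moving horizon estimation.
\newblock \emph{IEEE Trans. Autom. Control}, 68(12), 7466--7481.

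\bibitem[{Sui and Johansen(2011)}]{Sui2011}
Sui, D. and Johansen, T.A. (2011).
\newblock Moving horizon observer with regularisation for detectable systems without persistence of excitation.
\newblock \emph{Int. J. Control}, 84(6), 1041--1054.

\end{thebibliography}
\end{document}
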